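\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\bl}{\boldsymbol{l}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\opt}{\mathrm{OPT}}

\begin{document}
\title{Counting the Menus: A Short Proof for\\
$D$-ary Length-Bounded Prefix Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $n$ sorted probabilities and a convex, strictly increasing
penalty computable in constant time, an optimal $D$-ary prefix code
with codeword lengths between $l_{\min}$ and $l_{\max}$ can be found
with $O(n(l_{\max}-l_{\min}))$ arithmetic operations in $O(n)$ space.
This theorem is due to Baer.  We give a short proof of it, including
the rule for choosing among optimal codes, that assumes only the Kraft
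inequality.  A code is described by counts of internal vertices, and
the best counts are found by merging sorted lists.  One exchange
between adjacent levels shows that these counts describe a code.  They
are coordinatewise least among all optimal counts, which settles ties.
Fixing the middle count leaves two problems of the original form, which
gives linear space.  The proof needs no general Coin Collector's
algorithm, subset-sum lemma, or matrix searching.  With the lists
generated on demand and the input read-only, the same algorithm uses
only $O(l_{\max}-l_{\min})$ words of working space.
\end{abstract}

\section{Introduction}
\label{intro}

A caller to a large office is usually met by a recorded menu.  Each key
leads either to a department or to another menu, and the caller's
patience wears thinner with every one.  Suppose that there are three
keys and seven departments.  Three menus then suffice, and they can be
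arranged in two ways.  If both submenus hang from the main menu, the
departments are reached in $(1,2,2,2,2,2,2)$ keystrokes.  If one hangs
from the other, they are reached in $(1,1,2,2,3,3,3)$.  Either way, the
popular departments should get the short sequences.  All that the
designer really chooses is how many menus to put at each depth.

In coding terms, the departments are input symbols with probabilities
(or arbitrary weights) $p_1\ge\cdots\ge p_n>0$, the $D\ge2$ keys are
output symbols, and the menus are the internal vertices of a code tree.
A prefix code with length vector $\bl=(l_1,\ldots,l_n)$ exists exactly
when the Kraft inequality
\[
\kappa(\bl)\triangleq\sum_i D^{-l_i}\le1
\]
holds~\cite{CoTh}.  The \textit{length-bounded} problem asks for
integers $l_i\in[l_{\min},l_{\max}]$ that satisfy this inequality and
minimize the \textit{penalty}
\[
\sum_i p_i\,\varphi(l_i-l_{\min}).
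\]
Several vectors may be optimal.  To compare two of them in
\textit{reverse lexicographical order}, sort each from longest to
shortest and compare the results lexicographically.  An optimal vector
that comes first in this order has, in particular, the smallest maximum
length of any optimal vector.

We prove the main result of Baer~\cite{Baer}.  As in that paper, a
number occupies one word, and an arithmetic operation, a comparison, or
an evaluation of $\varphi$ takes constant time.

\begin{theorem}
\label{main}
Let the $p_i$ be sorted, let $0\le l_{\min}<l_{\max}$ and
$n\le D^{l_{\max}}$, and let $\varphi$ be convex and strictly
increasing.  A deterministic algorithm finds an optimal length vector
in $O(n(l_{\max}-l_{\min}))$ time and $O(n)$ space, with constants
independent of $D$.  This vector has $l_1\le\cdots\le l_n$ and is first
in reverse lexicographical order among optimal vectors.
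\end{theorem}

The next section reviews earlier proofs and what we take from them.
Section~\ref{notation} sets up notation.  The proof then has three
steps: merging (Section~\ref{merge}), an exchange
(Section~\ref{general}), and halving (Section~\ref{linear}).
Theorem~\ref{main} does not depend on the remaining sections, which
reduce the space further (Section~\ref{refine}), treat expected length
(Section~\ref{linpen}), and note two variants (Section~\ref{ext}).

\section{Prior Work}
\label{prior}

Two families of methods are relevant.  The first begins with Larmore
and Hirschberg~\cite{LaHi}, who reduced binary length-limited coding to
a knapsack problem, the Coin Collector's problem, and solved that by
the Package-Merge algorithm.  Baer extended the method to convex
penalties~\cite{Baer06} and then to Theorem~\ref{main}~\cite{Baer};
Fujiwara and Jacobs~\cite{FuJa} allow each symbol its own convex cost.
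The proof in~\cite{Baer} has five parts:
\begin{enumerate}
\item a three-case recursion that solves the Coin Collector's problem
for an arbitrary total width;
\item an inductive lemma that extracts a subset of prescribed width
from a set of coins;
\item an exchange, based on that lemma, showing that optimal sets of
coins are codes;
\item a space reduction that carries four attributes per package and
cuts the solution into four regions;
\item a monotonicity lemma for distinct probabilities, followed by a
separate treatment of ties.
\end{enumerate}
For binary codes and expected length, Seddighin and
Seddighin~\cite{SeSe1,SeSe2} give short recent accounts of the coin
method, in which optimal costs are prefix sums of the merged lists.

The second family is dynamic programming on counts of internal
vertices, due to Larmore and Przytycka~\cite{LaPr}.  The work closest
to ours is that of Golin and Zhang~\cite{GoZh}, who reach
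$O(nl_{\max})$ time and $O(n)$ space in this way for $D$-ary codes,
with the linear penalty and no lower bound on length.  They verify a
Monge inequality and compute each level with the SMAWK matrix-searching
algorithm~\cite{SMAWK}.  They save space by recursing about a middle
level, following Hirschberg~\cite{Hirs} and Munro and
Ramirez~\cite{MuRa}.

We use the lists of the first family and the coordinates of the second.
The merging procedure is that of~\cite{LaHi}, and its analysis rests on
the familiar fact that min-plus convolution of convex sequences merges
their differences.  The table that locates the middle of a path is that
of~\cite{GoZh,MuRa}.  The simplification comes from three observations.
First, an exchange made at the \textit{deepest} defect involves only
two levels, so part~2 is unnecessary.  Second, merging returns the
coordinatewise least optimal counts, which replaces part~5.  Third,
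subtracting a constant from the counts amounts to deleting the lightest
symbols.  Both halves of the recursion are therefore solved by the same
merge with an integer target.  This removes the cases of part~1 and the
bookkeeping of part~4, and it does so without the Monge inequality or
SMAWK.

\section{Nodeset and Path Notation}
\label{notation}

Put $r=D^{l_{\min}}$ and $L=l_{\max}-l_{\min}$.  If $n\le r$, the
unique optimum has all lengths $l_{\min}$; if $r<n\le D$, it has all
lengths $1$.  Assume from now on that $n>\max(r,D)$, and set
\[
m=\left\lceil\frac{n-r}{D-1}\right\rceil,\quad
n'=r+(D-1)m,\quad e=n'-n.
\]
Then $0\le e\le D-2$ and $Dm<2n'<4n$.  Following Huffman~\cite{Huff},
we add $e$ dummy symbols of weight zero.  Renumber the symbols from
lightest to heaviest, so that their weights $q_1\le\cdots\le q_{n'}$
are $0,\ldots,0,p_n,\ldots,p_1$, and put $q_i=\infty$ for $i>n'$.
Subtracting a constant, we may take $\varphi(0)=0$.  The increments
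$\delta_k=\varphi(k)-\varphi(k-1)$ satisfy
$0<\delta_1\le\cdots\le\delta_L$.

\begin{definition}
A \textit{nodeset} $N$ is a sequence $N_1,\ldots,N_L$ of subsets of
$\{1,\ldots,n'\}$, called its \textit{levels}.  Its \textit{width} is
$\rho(N)=\sum_k|N_k|D^{-k}$ and its \textit{weight} is
$\sum_k\delta_k\sum_{i\in N_k}q_i$.  It is \textit{nested} if
$N_1\supseteq\cdots\supseteq N_L$.
\end{definition}

These are the nodesets of~\cite{Baer}, with widths multiplied by $r$.
Nested nodesets correspond to assignments of lengths in
$[l_{\min},l_{\max}]$ to the $n'$ symbols: $N_k$ holds the symbols of
length at least $l_{\min}+k$.  The weight is then the penalty.  Summing
$D^{-j}=1-(D-1)\sum_{k=1}^jD^{-k}$ over the symbols gives
$r\kappa=n'-(D-1)\rho(N)$, so
\begin{equation}
\kappa=1\iff\rho(N)=m.
\label{tight}
\end{equation}
In any nodeset of width $m$, the last nonempty level $N_j$ has
\begin{equation}
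|N_j|\ge D,
\label{last}
\end{equation}
since $|N_j|=D^jm-\sum_{k<j}|N_k|D^{j-k}$ is a multiple of $D$.

\begin{definition}
An \textit{instance} $(\bq;\delta_1,\ldots,\delta_L;m)$ consists of a
nondecreasing sequence $\bq=(q_1,q_2,\ldots)$ in $[0,\infty]$, positive
numbers $\delta_k$, and an integer $m\ge0$.  A \textit{path} is a
sequence $\ba=(a_0,\ldots,a_L)$ of integers in $[0,m]$ with $a_0=m$,
$a_L=0$, and
\[
x_k\triangleq Da_{k-1}-a_k\ge0\qquad(1\le k\le L).
\]
Its \textit{cost} is $\sum_k\delta_kS(x_k)$, where
$S(x)=q_1+\cdots+q_x$.
\end{definition}

The data fixed earlier form the \textit{coding instance}.  One may
picture $a_k$ and $x_k$ as the numbers of internal vertices and of
leaves at depth $l_{\min}+k$ or more.  With $x_k=0$ for $k>L$,
telescoping gives
\begin{equation}
a_k=\sum_{j\ge1}x_{k+j}D^{-j}.
\label{ax}
\end{equation}
For the coding instance we can thus pass in both directions.
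\begin{itemize}
\item[(A)] A path of finite cost gives the nodeset
$N_k=\{1,\ldots,x_k\}$, whose width is $m$ and whose weight is that
cost.
\item[(B)] A nested nodeset of width $m$ gives a path, of cost at most
its weight, through $x_k=|N_k|$ and~(\ref{ax}).  The $a_k$ are integers
because $a_0=m$ and $a_k=Da_{k-1}-x_k$.  Since the $x_k$ are
nonincreasing, termwise comparison in~(\ref{ax}) shows that the $a_k$
decrease strictly until they reach $0$.
\end{itemize}

\section{The Path Problem and the Package-Merge Algorithm}
\label{merge}

The following procedure applies to any instance.  We write
$\delta_k\bq$ for the list $(\delta_kq_1,\delta_kq_2,\ldots)$.

\medskip
\noindent\textbf{Merging procedure}

Let $P_L$ consist of $m$ copies of $\infty$.  For $k=L,\ldots,1$:
\begin{enumerate}
\item Merge the sorted lists $\delta_k\bq$ and $P_k$, preferring
$\delta_k\bq$ on ties, and stop after $Dm$ entries.
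\item For $0\le a\le m$, let $f_k(a)$ count the entries from $P_k$
among the first $Da$.
\item Sum the entries in consecutive blocks of $D$.  The $m$ sums form
the sorted list $P_{k-1}$.
\end{enumerate}

\begin{theorem}
\label{least}
If some path has finite cost, then $a_0=m$, $a_k=f_k(a_{k-1})$ defines
a path $\ba$ of minimum cost.  Every path $\ba'$ of minimum cost has
$a'_k\ge a_k$ for all $k$.
\end{theorem}

We call $\ba$ the \textit{least optimal path}.

\begin{IEEEproof}
Let $H_k(a)$ be the sum of the first $a$ entries of $P_k$.  A merge
takes the smallest entries first, so
\begin{equation}
H_{k-1}(a)=\min_{0\le b\le\min(m,Da)}
\bigl[\delta_kS(Da-b)+H_k(b)\bigr],
\label{rec}
\end{equation}
and $b=f_k(a)$ attains the minimum.  If the minimum is finite, no
smaller $b$ attains it: a smaller $b$ trades entries of $P_k$ for
entries of $\delta_k\bq$ that they preceded, and by the tie rule these
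are strictly larger.

Since $H_L(0)=0$ and $H_L(a)=\infty$ for $a>0$, (\ref{rec}) is the
shortest-path recurrence for our costs.  The optimal paths are thus
exactly the sequences that start at $m$ and choose a minimizing $b$ at
every step, and $\ba$ is one of them.  If $\ba'$ is another, then, as
$f_k$ is nondecreasing, induction gives
$a'_k\ge f_k(a'_{k-1})\ge f_k(a_{k-1})=a_k$.
\end{IEEEproof}

\section{The Reduction and a General Algorithm}
\label{general}

We return to the coding instance and write $\opt$ for the minimum
penalty.  The second sentence of the next theorem is the reduction
of~\cite[Theorem~2]{Baer}; for the linear penalty, compare
also~\cite[Lemma~2]{GoZh}.

\begin{theorem}
\label{nested}
An optimal length vector has Kraft sum $1$ once the dummies are added
at its maximum length.  Every nodeset of minimum weight among those of
width $m$ is nested and has weight $\opt$.
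\end{theorem}

\begin{IEEEproof}
Let $\bl$ be optimal, with maximum length $t$; as $n>r$, we have
$t>l_{\min}$.  The nonnegative integer $D^t(1-\kappa(\bl))$ is less
than $D-1$, or else a longest codeword could be shortened.  Modulo
$D-1$ it is congruent to $1-n$, and hence to $e$.  It therefore equals
$e$, which proves the first claim.  By~(\ref{tight}), some nested
nodeset of width $m$ has weight $\opt$.

Now let $N$ have minimum weight for width $m$, and suppose that it is
not nested.  Take the \textit{largest} $k\ge2$ for which there is an
$i\in N_k\setminus N_{k-1}$.  Then $N_k$ contains all later levels, so
$|N_k|\ge D$ by~(\ref{last}).  Move $i$ from $N_k$ to $N_{k-1}$, and
delete $D-1$ other members of $N_k$.  The width is unchanged.  The move
adds no weight, since $\delta_{k-1}\le\delta_k$, and the deletion
removes some, since at most $D-2$ symbols are dummies.  This
contradiction shows that $N$ is nested.  By~(\ref{tight}) it describes
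a code, so its weight cannot be less than $\opt$.
\end{IEEEproof}

\begin{corollary}
\label{code}
Every optimal path of the coding instance decreases strictly until it
reaches $0$.  Through (A), with the dummies dropped, it gives an
optimal vector with $l_1\le\cdots\le l_n$.  For the least optimal path,
this vector is first in reverse lexicographical order among optimal
vectors.
\end{corollary}

\begin{IEEEproof}
By Theorem~\ref{nested}, (A), and (B), the minimum cost of a path is
$\opt$.  The nodeset of an optimal path therefore has minimum weight
and is nested, and (B) shows that the path decreases.  The lengths are
sorted because each level is an initial segment.

Let $\ba$ be the least optimal path.  Any optimal vector, padded as in
Theorem~\ref{nested}, gives through (B) an optimal path $\ba'\ge\ba$.
If $\ba'=\ba$, the sorted lengths agree.  Otherwise, let $k-1$ be the
last index at which the paths differ.  Then $x_k<x'_k$ and $x_j=x'_j$
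for $j>k$, so the padded lengths of $\ba$ come first in the order.
Dropping the dummies does not affect the comparison: by~(\ref{last}),
each sorted list begins with at least $D$ equal lengths, and only $e<D$
of these are dropped.
\end{IEEEproof}

In particular, no optimal code uses a level beyond $m$, so we may
replace $L$ by $\min(L,m)$.  Storing all the $f_k$ now solves the
coding problem in $O(nL)$ time and space.

As an illustration, take the example of~\cite{Baer}, scaled to
$\bq=(2,2,6,6,14,30,40,\infty,\ldots)$, with $D=3$, $l_{\min}=1$,
$l_{\max}=4$, and $\varphi(k)=k^2$.  Here $m=2$, so two levels suffice,
with $\delta_1=1$ and $\delta_2=3$.  The first merge gives
$P_1=(30,150)$.  The second takes $2,2,6,6,14,30$, all from $\bq$, so
$\ba=(2,0,0)$.  This is the first menu design of Section~\ref{intro}.
The second design is the path $(2,1,0)$, which has the same cost.

\section{A Linear-Space Algorithm}
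\label{linear}

The maps $f_k$ are produced in the opposite order to that in which they
are applied.  To find a single count $a_h$, however, we need only the
composition $f_h\circ\cdots\circ f_1$, and this fits in one table.

\medskip
\noindent\textbf{Halving procedure for}
$(\bq;\delta_1,\ldots,\delta_L;m)$
\begin{enumerate}
\item If $m=0$ or $L=1$, return the only path.
\item Let $h=\lfloor L/2\rfloor$, and let $g$ be the identity on
$\{0,\ldots,m\}$.  Run the merging procedure.  After level $k$, replace
$g$ by $g\circ f_k$ if $k\le h$, and in any case discard $P_k$ and
$f_k$.  Put $b=g(m)$.
\item Let $\bq'$ be $\bq$ without its first $(D-1)b$ entries.
Recursively solve
\[
(\bq';\delta_1,\ldots,\delta_h;m-b),\quad
(\bq;\delta_{h+1},\ldots,\delta_L;b).
\]
Add $b$ to every entry of the first path, and join it to the second at
their common entry $b$.
\end{enumerate}

\begin{theorem}
\label{halve}
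If an instance has a path of finite cost and its least optimal path
$\ba$ is nonincreasing, the halving procedure returns $\ba$ in
$O(DmL+L)$ time and $O(m+L)$ space.
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{least}, $b=a_h$.  Joining any two paths of the smaller
instances as in step~3 gives a path of the whole.  Adding $b$ raises
each of $x_1,\ldots,x_h$ by $(D-1)b$, so the joined path costs the sum
of the two costs plus the constant
\[
(\delta_1+\cdots+\delta_h)\,S((D-1)b).
\]
Being nonincreasing, $\ba$ is itself such a join, so this constant and
the costs of its two pieces are finite.  Each piece is the least
optimal path of its instance, since otherwise replacing it would give a
path cheaper than $\ba$, or equally cheap and smaller in some entry.
Both pieces are nonincreasing, and correctness follows by induction
on $L$.

Step~2 takes $O(DmL)$ time.  The products $mL$ of the two smaller
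instances add up to
\[
(m-b)h+b(L-h)\le m\lceil L/2\rceil\le\tfrac23mL.
\]
Over the whole recursion, which has fewer than $2L$ calls, these
products therefore total at most $3mL$.  The $O(m)$ words used in
step~2 are released before step~3.  A call is specified by its range of
levels, its value of $m$, and its offsets into $\bq$ and the counts, and
all calls write to one array of $L+1$ entries.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
Apply the halving procedure to the coding instance, where $L\le m$ and
$Dm<4n$.  By Corollary~\ref{code} and Theorem~\ref{halve}, it finds the
least optimal path in $O(nL)$ time and $O(n)$ space.  With $x_0=n'$,
give length $l_{\min}+k$ to the symbols $i$ with $x_{k+1}<i\le x_k$,
for $0\le k\le L$.  Drop the dummies and restore the original
numbering.  By Corollary~\ref{code}, this is the required vector.
\end{IEEEproof}

\section{A Further Refinement}
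\label{refine}

Katajainen, Moffat, and Turpin~\cite{KMT} generate the Package-Merge
lists on demand, obtaining $O(l_{\max}^2)$ working space for binary
length-limited coding.  Their idea combines well with halving, which
asks for only one count from each run.

\begin{corollary}
With read-only access to the sorted $p_i$ and write-only output, the
vector of Theorem~\ref{main} can be found in the same time using
$O(\min(l_{\max}-l_{\min},\,n/D+1))$ words of working space.
\end{corollary}

\begin{IEEEproof}
As $L\le m<4n/D$, it is enough to carry out step~2 in $O(L)$ words.
For $k\le h$, label the $a$th entry of $P_k$ with $g_k(a)$, where $g_h$
is the identity and $g_{k-1}=g_k\circ f_k$.  Thus an entry of $P_h$ is
labeled by its position.  For $k\le h$, a newly completed entry of
$P_{k-1}$ takes the label of the last entry of $P_k$ consumed so far,
or $0$ if there is none.  The label of the $m$th entry of $P_0$ is $b$.

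Let the merge at level $k$ advance $D$ steps whenever an entry of
$P_{k-1}$ is requested, and let it request entries of $P_k$ one at a
time as it needs them.  It stores its positions in its two lists, one
waiting labeled entry of $P_k$, a partial sum, and the last label
consumed.  Entries of $\delta_k\bq$ are computed from the input.  This
is $O(1)$ words per level, and each merge still makes at most $Dm$
steps.
\end{IEEEproof}

\section{A Faster Algorithm for Expected Length}
\label{linpen}

For $\varphi(k)=k$, Baer also sketches a reduction to shortest paths
with a prescribed number of edges, to which he applies Schieber's
algorithm~\cite{Schi}.  Such a reduction follows from
Corollary~\ref{code} as well, with no preliminary Huffman coding.

Replace each infinite $q_i$ by $1+L\,S(n')$, which leaves the optimal
paths unchanged.  On the vertices $-L,\ldots,m$, give the edge from $u$
to $v>u$ the weight
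\[
w(u,v)=S(Dv^+-u^+),\qquad v^+\triangleq\max(v,0).
\]
A route $-L=v_L<\cdots<v_0=m$ gives the path $a_k=v_k^+$ at equal cost.
Every optimal path arises in this way, by taking $v_k=-k$ wherever
$a_k=0$.  For $u<u'<v<v'$ we have the Monge inequality
\[
w(u,v)+w(u',v')\le w(u,v')+w(u',v),
\]
because $S$ is convex and its two arguments on the left lie between,
and have the same sum as, those on the right.

Chi and Lian~\cite[Theorem~1.2]{ChLi} have recently improved Schieber's
bound, and have applied their result to binary codes.  They show that,
on $\nu+1$ ordered vertices with finite, constant-time edge weights
obeying this inequality, a cheapest $L$-edge route from first to last
can be found in $O(\nu\log(L+1))$ time and $O(\nu)$ space.  Here
$\nu=m+L\le2m$.  After tabulating $S$, we thus obtain a length-bounded
code of minimum expected length in $O(n+(n/D)\log(L+1))$ time and
$O(n)$ space.  We make no claim about ties for this method.

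\section{Extensions}
\label{ext}

If the convex function $\varphi$ is only nondecreasing, its zero
increments come first.  Lengthening codewords across these levels costs
nothing, so raising $l_{\min}$ past them preserves the minimum penalty.
The algorithm then still finds an optimal code, though not necessarily
the first in reverse lexicographical order.

The application to limited \textit{fringe} in~\cite{Baer} also carries
over.  Suppose that $n\ge2$, that the penalty is
$\sum_ip_i\varphi(l_i)$ with $\varphi$ convex and strictly increasing,
and that any two lengths may differ by at most $d\ge1$.  Put
$c=\lceil\log_Dn\rceil$.  The maximum length $t$ of an optimal code is
at least $c$.  Its minimum length is at most $c$, or the code of
constant length $c$ would be better.  Applying Theorem~\ref{main} to
the intervals $[(t-d)^+,t]$ for $c\le t\le c+d$, with $\varphi$ shifted
accordingly, therefore finds an optimal code in $O(nd^2)$ time and
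$O(n)$ space.

\begin{thebibliography}{99}

\bibitem{SMAWK}
A.~Aggarwal, M.~M. Klawe, S.~Moran, P.~Shor, and R.~Wilber, ``Geometric
applications of a matrix-searching algorithm,'' \emph{Algorithmica},
vol.~2, pp. 195--208, 1987.

\bibitem{Baer06}
M.~B. Baer, ``Source coding for quasiarithmetic penalties,'' \emph{IEEE
Trans. Inf. Theory}, vol.~52, no.~10, pp. 4380--4393, 2006.

\bibitem{Baer}
M.~B. Baer, ``Twenty (or so) questions: $D$-ary length-bounded prefix
coding,'' arXiv:cs/0602085, 2006.

\bibitem{ChLi}
S.~Chi and J.~Lian, ``A deterministic $O(n\log n)$ algorithm for
fixed-link shortest paths in concave Monge graphs,'' arXiv:2611.37194,
2026.

\bibitem{CoTh}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}.
New York, NY: Wiley, 1991.

\bibitem{FuJa}
H.~Fujiwara and T.~Jacobs, ``On the Huffman and alphabetic tree problem
with general cost functions,'' \emph{Algorithmica}, vol.~69,
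pp. 582--604, 2014.

\bibitem{GoZh}
M.~Golin and Y.~Zhang, ``A dynamic programming approach to
length-limited Huffman coding,'' arXiv:0806.4899, 2008.

\bibitem{Hirs}
D.~S. Hirschberg, ``A linear space algorithm for computing maximal
common subsequences,'' \emph{Commun. ACM}, vol.~18, no.~6,
pp. 341--343, 1975.

\bibitem{Huff}
D.~A. Huffman, ``A method for the construction of minimum-redundancy
codes,'' \emph{Proc. IRE}, vol.~40, no.~9, pp. 1098--1101, 1952.

\bibitem{KMT}
J.~Katajainen, A.~Moffat, and A.~Turpin, ``A fast and space-economical
algorithm for length-limited coding,'' in \emph{Proc. ISAAC}, Lecture
Notes in Computer Science, vol.~1004, 1995, pp. 12--21.

\bibitem{LaHi}
L.~L. Larmore and D.~S. Hirschberg, ``A fast algorithm for optimal
length-limited Huffman codes,'' \emph{J. ACM}, vol.~37, no.~3,
pp. 464--473, 1990.

\bibitem{LaPr}
L.~L. Larmore and T.~M. Przytycka, ``Parallel construction of trees
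with optimal weighted path length,'' in \emph{Proc. 3rd ACM Symp. on
Parallel Algorithms and Architectures}, 1991, pp. 71--80.

\bibitem{MuRa}
J.~I. Munro and R.~J. Ramirez, ``Reducing space requirements for
shortest path problems,'' \emph{Oper. Res.}, vol.~30, no.~5,
pp. 1009--1013, 1982.

\bibitem{Schi}
B.~Schieber, ``Computing a minimum-weight $k$-link path in graphs with
the concave Monge property,'' \emph{J. Algorithms}, vol.~29, no.~2,
pp. 204--222, 1998.

\bibitem{SeSe1}
M.~Seddighin and S.~Seddighin, ``Massively parallel algorithms for
Huffman coding,'' arXiv:2610.09157, 2026.

\bibitem{SeSe2}
M.~Seddighin and S.~Seddighin, ``Fully dynamic Huffman coding in truly
sublinear time,'' arXiv:2612.34503, 2026.

\end{thebibliography}
\end{document}
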